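# On the Global Convergence and Polynomial Sample Complexity of Deep Q-Networks with ε-Greedy Exploration and Output-Layer Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for the Deep Q-Network (DQN) with ε-greedy exploration either start near the optimal weights or are exponential in the horizon in the worst case. This paper removes both restrictions by one change already used in practice: the output layer is redrawn at random before each new target is fitted. We prove that this algorithm finds a near-optimal policy with polynomially many episodes and gradient steps. It uses no bonus, ensemble, or reward perturbation, and needs no coverage assumption. The only structural condition is that a block of features, which may be learned, approximates Bellman backups on the agent's own replay distribution. The rest of the network may have any depth and width and may move arbitrarily far during training. The theorem covers linear MDPs, low-rank MDPs with unknown features, and, in fixed dimension, MDPs described by infinitely wide ReLU networks. Without the reset, the same algorithm needs superpolynomially many episodes under every schedule of ε.

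## 1 Introduction

In reinforcement learning (RL), an agent must collect the data from which it learns. When rewards are sparse, useful data may lie at the end of a long sequence of specific actions. Provably efficient algorithms find such sequences by estimating their own uncertainty, usually through a bonus or an approximate posterior.

The Deep Q-Network (DQN) [1] makes no such estimate. It fits a neural network to bootstrapped targets by gradient descent on replayed data. It then acts greedily, except for a random action with probability ε. This is the standard example of an exploration rule that can take exponential time [2, 3], yet it remains widely used.

Zhang et al. [4] asked whether DQN with ε-greedy exploration converges and how many samples it needs. Three gaps remain. First, their analysis is local: the initial weights must be close to weights that represent the optimal Q-function. Second, the global bound of Liu et al. [5] assumes exact non-convex minimization and is exponential in the horizon in the worst case. Third, the randomized methods with polynomial guarantees rely on fixed linear features or assume the anti-concentration they need [6–8], so they do not cover a network whose features change.

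**Table 1.** Representative guarantees with function approximation.

| Work | Exploration | Learned features | Global and polynomial in the horizon |
|---|---|---|---|
| Zhang et al. [4] | ε-greedy | ✓ | ✗ |
| Liu et al. [5] | ε-greedy | ✓ | ✗ |
| Ishfaq et al. [8] | Langevin noise | ✗ | ✓ |
| Uehara et al. [9] | bonus and planning | ✓ | ✓ |
| This work | ε-greedy and reset | ✓ | ✓ |

**Contributions.** We study DQN with resets of the output layer, a device introduced to reduce overfitting to early data [10].

**1. A global guarantee with polynomial sample complexity.** We prove that resets, ordinary gradient steps, and ε-greedy actions together explore efficiently (Theorem 1). We know of no earlier guarantee of this kind for a neural Q-learning method without a bonus or posterior noise.

**2. A reduction from exploration to fitting the replay data.** The features need to be accurate only on data that the agent has already collected. They may be arbitrary elsewhere, including on the states of the optimal policy. The admissible range of ε is determined by their error.

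**3. A separation between resets and warm starts.** On a two-action problem with horizon $H$ and one exact feature, the algorithm needs $\mathrm{poly}(H)$ episodes with resets and $H^{\Omega(\log H)}$ episodes without them (Theorem 2).

## 2 Related Works

**Q-learning with neural networks.** The analyses in [11, 12] take a well-behaved sampling distribution as given. Yang et al. [13] explore with a bonus in the kernel regime. Recent work studies feature learning by temporal-difference updates [14, 15]. For ε-greedy, Dann et al. [3] identify a problem-dependent gap that governs the sample complexity and can be exponentially small. Optimistic initial values give exploration in tabular problems [16].

**Randomized value functions.** Perturbing value estimates to explore goes back to Osband and coauthors [2], with worst-case guarantees in [6–8, 17]. The ideas closest to ours are that random initialization diversifies Q-networks [18], that a random prior function can drive exploration [19], and that training a linear model from Gaussian weights can produce a posterior sample [20]. The supporting theory in [19, 20] is for linear models. Our algorithm belongs to this family, but its proof does not compute the distribution of the trained network.

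**Resets and learned representations.** Strong Atari agents combine resets with an auxiliary loss that predicts the dynamics [10, 21]. Implicit exploration by deep Q-learning has been observed in [22, 23]. On the theoretical side, low-rank MDPs with unknown features are solved in [9, 24] by planning in a learned model with explicit exploration objectives.

## 3 Problem Formulation: Notation, Background, and Algorithm

**The Markov Decision Process.** An episodic MDP has a state space $\mathcal S$, a set of $A$ actions, a horizon $H$, an initial distribution, rewards $r_h\ge0$, and transition kernels $P_h$. We take $\mathcal S$ countable for ease of notation; no bound depends on its size. A kernel may have mass below one, and the missing mass ends the episode. In particular $P_H=0$. The total reward from any step onward is at most $1$.

Write $x=(s,a)$ and $\mathcal T_hV=r_h+P_hV$. Let $V_h^\pi$ be the value function of a policy $\pi$, and let $J(\pi)=\mathbb E\,V_1^\pi(s_1)$. Fix a deterministic optimal policy $\pi^\star$, with values $V_h^\star$ and return $J^\star$. A discounted problem with restarts reduces to this setting by rescaling the rewards and truncating at $H\approx(1-\gamma)^{-1}\log(1/\delta)$, where $\delta$ is the target accuracy.

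**The Deep Neural Network Model.** Each step $h$ has its own network
$$Q(u,W;x)=u^\top\Phi(W;x),\qquad \Phi(W;x)=\big(\varphi(x),\,\psi(W;x)\big)\in\mathbb R^{K+K'}.$$
The output layer $u$ reads two blocks.

- The *feature block* $\varphi$ is held fixed while one target is fitted, and may be relearned between outer loops. It can be a skip connection from the input, a random layer, or a deep encoder.
- The *trained block* $\psi$ is an arbitrary network whose weights $W$ are updated together with $u$. It may be absent, in which case $K'=0$.

Let $D(W;x)=\partial\Phi/\partial W$ be the Jacobian returned by backpropagation. Its first $K$ rows vanish. A vector $\theta\in\mathbb R^K$ is identified with $(\theta,0)\in\mathbb R^{K+K'}$.

### 3.1 The Deep Q-Network Algorithm

Write $[y]_a^b=\min\{b,\max\{a,y\}\}$. Given a mini-batch $(x_j,y_j)_{j\le b}$, put $\Phi_j=\Phi(W;x_j)$ and $D_j=D(W;x_j)$. One gradient step on the squared loss computes
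$$u^{+}=u-\tfrac12\operatorname{avg}_j\,(u^\top\Phi_j-y_j)\Phi_j,\qquad g=\operatorname{avg}_j\,(u^\top\Phi_j-y_j)D_j^\top u. \tag{1}$$
The hidden gradient $g$ is rounded to $\mathcal R(g)$ and passed to an optimizer, which updates $W$. The optimizer may be any rule that depends only on its own state and the rounded gradients, such as SGD, momentum, or Adam, with or without projection.

**Algorithm 1: DQN with output-layer resets**

1. Initialize the networks arbitrarily. Store $N$ episodes of their $\varepsilon_0$-greedy policy in $\mathcal D_0$.
2. For $t=1,\dots,T$:
   1. Choose feature blocks $\varphi_1^t,\dots,\varphi_H^t$ and set $V_{H+1}^t=0$.
   2. For $h=H,\dots,1$, run the following *inner loop*:
      - **Reset:** draw $u_0\sim\mathcal N(0,\sigma^2I)$. Keep the hidden weights $W$ of network $h$.
      - Draw $m^\star$ uniformly from $\{0,\dots,M-1\}$. Take $m^\star$ steps (1) on replayed transitions of step $h$, with labels $y_j=r_j+V_{h+1}^t(s_j')$.
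      - Call the resulting network $Q_h^t$, and set $V_h^t(s)=[\max_aQ_h^t(s,a)]_0^2$.
   3. Let $\pi^t$ be greedy for $(Q_h^t)_h$. Store $N$ episodes of its $\varepsilon_t$-greedy version in $\mathcal D_t$.

A terminal transition has label $r_j$. An episode that ended before step $h$ contributes zero to both averages in (1).

**Replay.** To draw a sample in outer loop $t$, pick $i<t$ uniformly and take an unread episode of $\mathcal D_i$. The features may be chosen by any procedure that uses the information read so far and at most $n_0$ new samples per step. The choice $N=TH(Mb+n_0)$ ensures that unread episodes never run out. Independence of the mini-batches, which is assumed in [4], is then a property of the algorithm.

Let $\nu_h^i$ be the state-action distribution at step $h$ of the policy that generated $\mathcal D_i$. The *replay distribution* is $\mu_h^t=\frac1t\sum_{i<t}\nu_h^i$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

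## 4 Theoretical Results

### 4.1 Takeaways of the Theoretical Findings

**Table 2.** Important notations.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $T$ | number of outer loops | $M$ | bound on inner steps |
| $b$ | mini-batch size | $\sigma$ | scale of the reset |
| $B$ | norm bound for backups | $\zeta$ | feature error on replay data |

**(T1) A large reset makes the fitting error nearly symmetric.** Inputs that the buffer does not cover keep a large error of random sign. The maximum in the target passes favorable errors back to the initial state, which draws the greedy policy toward those inputs.

**(T2) Random actions test the features.** They ensure that every action is tried at the states already reached. The factor $A/\varepsilon$ is paid once, rather than once per step of the horizon.

**(T3) Accurate features on the replay data suffice.** No separate assumption on rank, reachability, or coverage is needed.

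### 4.2 Assumptions

Fix $\delta\in(0,1/3]$ and $B\ge1$.

**Definition 1.** The features of outer loop $t$ are *$(B,\zeta)$-accurate* if, for every $h$ and every $V:\mathcal S\to[0,2]$, some $\theta$ with $\|\theta\|\le B$ satisfies
$$\|\theta^\top\varphi_h^t-\mathcal T_hV\|_{\mu_h^t}\le\zeta .$$

**Assumption 1.** For each $t\le T$, the features are $(B,\zeta)$-accurate with probability at least $1-\delta/H$.

Closure under backups of bounded functions is a standard condition [5, 13, 25]. Assumption 1 requires it only approximately and only on the replay distribution. Some condition beyond realizability of $Q^\star$ is necessary, because realizability alone admits exponential lower bounds for all algorithms [26].

**Assumption 2.** For all inputs and all weights that the optimizer can produce, $\|\varphi\|\le1$, $\|\psi\|\le1$, and $\|D\|_{\rm op}\le G$. The rounding is randomized and satisfies $d_{\rm TV}(\mathcal R(g),\mathcal R(g'))\le\Lambda\|g-g'\|$.

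An $L$-layer ReLU network with spectral norms at most one, on inputs of norm at most one, has $G\le\sqrt L$. Stochastic rounding of $p$ coordinates to a grid of spacing $\rho$ has $\Lambda=\sqrt p/\rho$. Any inverse-polynomial precision is therefore allowed. Without a trained block, $G=0$ and no rounding is used.

### 4.3 Major Theoretical Results

Set
$$T=\Big\lceil\frac{(ABH)^2}{\delta^2}\Big\rceil,\qquad \sigma^2=3HB^2\log\frac1\delta,\qquad \alpha=\frac{\delta}{H\big(AB\sqrt T\log(T+1)\big)^{1/2}}. \tag{2}$$
Let $k$ be such that each feature block takes values within distance $\alpha/(3\sigma)$ of a subspace of dimension at most $k$. The choice $k=K$ is always valid. Set
$$M=\Big\lceil\frac{8(\sigma^2(k+K')+B^2)}{\alpha^2}\Big\rceil,\qquad \kappa=\frac{\delta}{H(1+\Lambda GM^{3/2})},\qquad b=\Big\lceil\frac{4M}{\kappa^2}\Big\rceil. \tag{3}$$

A *zero-label run from $z$* is an inner loop in which the output layer starts at $z$ and every label is replaced by $0$. Lemma 1 identifies the error of a real inner loop with the output of such a run.

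**Lemma 1 (Error of one inner loop).** *Suppose Assumption 2 holds, and condition on everything before the reset of inner loop $(t,h)$. Let $\|\theta\|\le B$. For every value of $u_0$, the inner loop can be coupled with a zero-label run from $u_0-\theta$, with output function $Z$, so that the following holds. If $\|\mathcal T_hV_{h+1}^t-\theta^\top\varphi_h^t\|_{\mu_h^t}^2\le2/b$, then*
$$\mathbb E\|Z\|_{\mu_h^t}^2\le\alpha^2,\qquad \mathbb E\min\big\{2,\ \|Q_h^t-\theta^\top\varphi_h^t-Z\|_\infty\big\}\le\frac{14\delta}{H}.$$

**Remark 1 (No linearization).** The second bound is uniform over all inputs, including those never seen. Neither bound restricts the movement of $W$.

**Theorem 1 (Global convergence and sample complexity).** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with parameters (2)–(3) and positive exploration rates satisfying*
$$2Ab\,\zeta^2\le\varepsilon_t\le\frac1{2H},\qquad 0\le t\le T. \tag{4}$$
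*Then, for an absolute constant $c$:*

1. *The greedy policies are near-optimal:*
$$\frac1T\sum_{t=1}^T\mathbb E\big[J^\star-J(\pi^t)\big]\le c\,\delta .$$
2. *The value estimates are accurate:*
$$\frac1T\sum_{t=1}^T\mathbb E\,\big|\mathbb E_{s_1}V_1^t(s_1)-J^\star\big|\le c\,\delta .$$

*The algorithm uses $(T+1)N$ episodes and at most $THM$ gradient steps. Both numbers are polynomial in $A,B,H,k,K',\Lambda G,n_0$, and $1/\delta$.*

**Remark 2 (Range of ε).** With exact features, any positive $\varepsilon\le1/(2H)$ works, and the sample size does not depend on it. With learned features, $\varepsilon$ should exceed a multiple of their squared error. The value $\varepsilon=0$ can fail: take $H=1$, two actions with rewards $0$ and $1$, and $\varphi\equiv1$. If ties go to the first action, the second is never tried, although the feature is exact on the replay data.

**Remark 3 (Behavior policies and ordinary replay).** The ε-greedy version of $\pi^t$ loses at most $H\varepsilon_t$ more than $\pi^t$. Theorem 1 also holds for uniform replay with replacement if $N$ is replaced by $\lceil N^2/\delta\rceil$. In that case, no episode is drawn twice except with probability $\delta$.

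We now verify Assumption 1 in three settings. Take $\varepsilon_t=\delta/H$ in each.

**Corollary 1 (Linear MDPs, any architecture).** *Suppose that $r_h=\varphi^\top w_h$ and $P_h(s'|x)=\varphi(x)^\top\xi_h(s')$ for a known $\varphi$ with values in the unit ball of $\mathbb R^d$. Suppose also that $\|w_h\|\le\sqrt d$ and $\|\sum_{s'}V(s')\xi_h(s')\|\le\sqrt d\,\|V\|_\infty$ for all $V$. Take any network satisfying Assumption 2 with a skip connection from $\varphi$ to the output. Then Theorem 1 holds with $\mathrm{poly}(d,K',\Lambda G,A,H,1/\delta)$ episodes and gradient steps.*

**Corollary 2 (Low-rank MDPs, unknown features).** *Suppose the rewards are known. Suppose each $P_h$ with $h<H$ belongs to a finite class $\mathcal M$ of probability kernels $\varphi(x)^\top\xi(s')$, normalized as in Corollary 1. Let $\varphi_h^t=(\hat\varphi,r_h)/\sqrt2$, where $\hat\varphi$ comes from the maximum-likelihood model on $n_0$ replay samples. For a suitable $n_0$, Theorem 1 holds with $\mathrm{poly}(d,\log|\mathcal M|,K',\Lambda G,A,H,1/\delta)$ episodes.*

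For deep encoders with finite-precision weights, $\log|\mathcal M|$ is at most the number of bits in the model. The likelihood maximization is the oracle used in [9, 24]. Corollaries 1 and 3 use no oracle.

**Corollary 3 (Infinitely wide ReLU dynamics).** *Identify each $x$ with a point in the unit ball of $\mathbb R^d$, and let $w$ have a known distribution on the unit sphere. Suppose that for every $h$ and every $V:\mathcal S\to[0,2]$,*
$$\mathcal T_hV(x)=\mathbb E_w\big[a(w)\,\mathrm{ReLU}(w^\top x)\big]\quad\text{for some function } a \text{ with }\mathbb E_wa(w)^2\le B^2 .$$
*Let $K'=0$, and let the feature block be a fresh layer of $K$ random ReLU units. Then Theorem 1 holds with width and number of episodes at most $(ABH/\delta)^{O(d)}$.*

The last result shows that the reset cannot be dropped. The *lock* has one state per step and two actions. The action *stop* ends the episode with no reward. The action *go* advances, and pays $1$ at step $H$. Take $\varphi(\text{stop})=0$, $\varphi(\text{go})=1$, and $K'=0$. These features are $(3,0)$-accurate, so Theorem 1 applies.

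**Theorem 2 (Warm starts fail).** *Let $H$ be even and sufficiently large, and let $n=\lfloor\frac12\log_2H\rfloor$. Run Algorithm 1 on the lock, but draw the output weights from $\mathcal N(0,\sigma^2)$ only once, at initialization, and carry them over afterwards. For any $\sigma>0$, $M$, $b$, and exploration rates, if at most $\frac14(H/n)^n$ episodes are collected, then with probability at least $1/2$ every $\pi^t$ has return $0$, whereas $J^\star=1$.*

### 4.4 The Roadmap of Proofs, Comparison with Existing Works, and Limitations

The proof has four steps.

1. Negating the initial output layer of a zero-label run negates its output and leaves the hidden trajectory unchanged. A large reset hides the shift by $\theta$ in Lemma 1, so the errors are nearly symmetric.
2. We bound $V_1-V_1^\star$ from below by a clipped recursion that is an odd function of all $H$ errors. This avoids asking for a favorable sign at every step.
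3. The features may be wrong along $\pi^\star$. We add the resulting shortfall to the value function whose backup defines $\theta$. Random actions keep this shortfall small on the replay data, so training cannot detect the change.
4. A random-sign argument shows that the visited distributions overlap. This transfers error bounds from the replay data to the new policy.

Several standard tools enter. Optimism along $\pi^\star$ with constant probability is used in [17]. Optimism only at the initial distribution, with the help of uniform actions, is used in [9]. We also use the potential argument of [27], the least-mean-squares inequality of [28], the analysis of the Gaussian mechanism [29], and the observation that rounded large-batch gradients reveal little about individual samples [30].

The results have limitations. The polynomials have large degree and do not compete with bonus-based rates. The algorithm uses one network per step and a random stopping time. The trained block is shown not to interfere with exploration, but the approximation power in Assumption 1 comes from the feature block. We do not show that the temporal-difference loss alone learns such features, and the cryptographic separation in [31] suggests that it cannot do so in general.

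## 5 Conclusions and Discussions

Redrawing the output layer makes DQN with ε-greedy exploration globally convergent with polynomial sample complexity, provided that its features fit the replay data. The analysis gives separate roles to three common components. An auxiliary loss supplies the features, random actions test them one step beyond the visited states, and resets direct the policy to new states. Open directions include sharper rates, a single network shared across steps, and experiments on whether resets explore in this way at practical scales.

# Supplementary Materials

Appendix A defines the auxiliary quantities. Appendix B proves Theorem 1 from Lemmas 1–4, which are proved in Appendices C and D. Appendices E and F prove the corollaries and Theorem 2.

## A Definitions and Notations

### A.1 Sampling and parameters

Let $\mathcal F_t$ contain everything read or computed up to and including the choice of features in outer loop $t$. Let $\mathcal E_t\in\mathcal F_t$ be the event that these features are $(B,\zeta)$-accurate.

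An unread episode can be regarded as generated when it is first read. Hence, given the whole past, each mini-batch of inner loop $(t,h)$ is i.i.d. with inputs from $\mu_h^t$. The state marginal of $\mu_{h+1}^t$ is the image of $\mu_h^t$ under $P_h$. We view each inner loop as running for $M$ steps and reporting iterate $m^\star$.

Put $\varepsilon=\min_t\varepsilon_t$. From (2)–(4) and $\delta\le1/3$,
$$\alpha,\kappa\le\delta,\qquad \zeta\le\zeta\sqrt{A/\varepsilon}\le\frac1{\sqrt{2b}},\qquad \sqrt{2/b}\le\min\{\alpha,\kappa\},\qquad \zeta\sqrt T\le1 . \tag{5}$$
The last inequality follows from $\zeta\le\alpha$ and $\alpha\sqrt T\le2^{1/4}\sqrt{\delta/H}$.

### A.2 The comparison process

Fix $t$, condition on $\mathcal F_t$, and suppose $\mathcal E_t$ holds. We drop the superscript $t$ and write $x_h^\star(s)=(s,\pi_h^\star(s))$. Start from $\Gamma_{H+1}=c_{H+1}=0$ and $\lambda_{H+1}=0$. For $h=H,\dots,1$, make three definitions.

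**(i)** Let $\theta_h$ be the minimum-norm minimizer of $\|\theta^\top\varphi_h-\mathcal T_h(V_{h+1}+c_{h+1})\|_{\mu_h}$ over $\|\theta\|\le B$. Put
$$f_h=\theta_h^\top\varphi_h-\mathcal T_h(V_{h+1}+c_{h+1}),\qquad \beta_h=\mathcal T_hV_{h+1}-\theta_h^\top\varphi_h=-f_h-P_hc_{h+1}.$$

**(ii)** Draw the reset $u_{0,h}$, and couple the inner loop with a zero-label run from $u_{0,h}-\theta_h$ as in Lemma 1. Call the output of that run $Z_h$, and put
$$\vartheta_h=Q_h-\theta_h^\top\varphi_h-Z_h,\qquad \lambda_h=\lambda_{h+1}+\|\vartheta_h\|_\infty .$$

**(iii)** Define the propagated error $\Gamma_h$ and the shortfall $c_h$ by
$$\Gamma_h(s)=\big[(Z_h+P_h\Gamma_{h+1})(x_h^\star(s))\big]_{-1}^{1},\qquad c_h=(V_h^\star+\Gamma_h-\lambda_h-V_h)_+ .$$

These objects do not affect the algorithm. The vector $\theta_h$ is determined before $u_{0,h}$ is drawn. Moreover,
$$V_h+c_h=\max\{V_h,\ V_h^\star+\Gamma_h-\lambda_h\}\in[0,2],$$
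so Definition 1 gives $\|f_h\|_{\mu_h}\le\zeta$ for every $h$. Write $\bar\Gamma=\mathbb E_{s_1}\Gamma_1(s_1)$ and $\bar V=\mathbb E_{s_1}V_1(s_1)$.

## B Proof of Theorem 1

**Lemma 2 (The shortfall does not accumulate).** *For all $h$ and $s$, $c_h(s)\le|f_h(x_h^\star(s))|$. Consequently, $\|c_h\|_{\mu_h}\le(2b)^{-1/2}$ and $\|\beta_h\|_{\mu_h}^2\le2/b$.*

**Lemma 3 (Near symmetry).** *Given $\mathcal F_t$, on $\mathcal E_t$, the negative and positive parts of $\bar\Gamma$ satisfy $\mathbb E\bar\Gamma_-\le8\,\mathbb E\bar\Gamma_++4\delta$.*

**Lemma 4 (Distribution shift).** *Let $C=3AB\sqrt T$. On $\mathcal E_T$, for every $h$ and all functions $g_1,\dots,g_T$ with values in $[0,2]$,*
$$\frac1T\sum_{t=1}^T\mathbb E_{\nu_h^t}g_t\le\frac{4C}T+\Big(2C\log(T+1)\cdot\frac1T\sum_{t=1}^T\|g_t\|_{\mu_h^t}^2\Big)^{1/2}.$$

*Proof of Theorem 1.* First consider one outer loop, given $\mathcal F_t$ and on $\mathcal E_t$. Its Bellman errors are
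$$e_h=Q_h-\mathcal T_hV_{h+1}=Z_h+\vartheta_h-\beta_h .$$
With $\pi=\pi^t$, define
$$X=\sum_h\mathbb E_\pi\min\{2,|e_h(x_h)|\},\qquad Y=\sum_h\min\{2,\|\vartheta_h\|_\infty\}.$$
Since $V_h^\pi\in[0,1]$, clipping to $[0,2]$ cannot increase the distance to $V_h^\pi$. Therefore, at $x=(s,\pi_h(s))$,
$$|V_h-V_h^\pi|(s)\le\min\{2,|e_h(x)|\}+P_h|V_{h+1}-V_{h+1}^\pi|(x).$$
Unrolling gives
$$|\bar V-J(\pi)|\le X. \tag{6}$$

The definition of $c_1$, Lemma 2, and (5) give $J^\star+\bar\Gamma-\bar V\le\lambda_1+\delta$. The left side is also at most $2$, and $\min\{2,\lambda_1\}\le Y$. Combining with (6),
$$J^\star-J(\pi)+\bar\Gamma\le X+Y+\delta .$$
Since $J^\star\ge J(\pi)$, this implies both $\bar\Gamma_+\le X+Y+\delta$ and $J^\star-J(\pi)\le X+Y+\delta+\bar\Gamma_-$. Lemma 3 then yields
$$\mathbb E[J^\star-J(\pi)]\le9\,\mathbb E[X+Y]+13\delta . \tag{7}$$

By Lemma 2, the bounds of Lemma 1 apply at every step. Hence $\mathbb EY\le14\delta$. Also, by (5), the function $g_h^t=\min\{2,|Z_h-\beta_h|\}$ satisfies $\mathbb E\|g_h^t\|_{\mu_h^t}^2\le4\alpha^2$.

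The behavior policy takes no random action during an episode with probability at least $1-H\varepsilon_t\ge1/2$. The state-action distribution of $\pi^t$ is therefore at most $2\nu_h^t$, and
$$X\le Y+2\sum_h\mathbb E_{\nu_h^t}g_h^t .$$

Now restore the index $t$, and set $g_h^t=0$ outside $\mathcal E_t$. Apply Lemma 4 on $\mathcal E_T$, and use $g_h^t\le2$ on its complement. By Jensen's inequality,
$$\frac1T\sum_t\mathbb E\,\mathbb E_{\nu_h^t}g_h^t\le\frac{2\delta}H+\frac{12AB}{\sqrt T}+2\alpha\big(6AB\sqrt T\log(T+1)\big)^{1/2}\le\frac{19\delta}H .$$
Thus $\frac1T\sum_t\mathbb E[X^t\mathbf 1_{\mathcal E_t}]\le52\delta$.

Average (7) over $t$, and bound the suboptimality by $1$ outside $\mathcal E_t$. The result is at most $(9\cdot66+13+1)\delta$, which proves part 1. Part 2 follows from part 1 and (6), using $|\bar V-J^\star|\le2$ outside $\mathcal E_t$. ∎

## C Proof of Lemma 1

We use the following inequality [28]. Suppose $\|\Phi_j\|^2\le2$ and $q^+=q-\frac12\operatorname{avg}_j(q^\top\Phi_j-\ell_j)\Phi_j$. Then
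$$\|q^+\|^2\le\|q\|^2+\tfrac12\operatorname{avg}_j\big(\ell_j^2-(q^\top\Phi_j)^2\big). \tag{8}$$
To see this, put $p_j=q^\top\Phi_j$. Expanding the square and using convexity bounds the increase by $\operatorname{avg}_j\big[-p_j(p_j-\ell_j)+\frac12(p_j-\ell_j)^2\big]$, which equals $\frac12\operatorname{avg}_j(\ell_j^2-p_j^2)$.

**The coupling.** Both runs use the same inputs, the same $m^\star$, and the same initial hidden weights and optimizer state. As long as their rounded gradients have agreed, couple the next two roundings maximally. After the first disagreement, round independently. Each run has its correct marginal law.

Let $(z_m,\bar W_m)$ be the zero-label run. Below, $\Phi_j$ and $D_j$ are evaluated at $\bar W_m$ on mini-batch $m$. The inputs of that mini-batch are independent of the past of both runs.

**Bound on $Z$.** Split $u_0=u'+u''$, where $u''$ is the part of the first block orthogonal to the subspace that defines $k$. The vectors $q_m=z_m-u''$ follow the recursion in (8) with $\ell_j=-u''^\top\Phi_j$. Here $\ell_j$ involves only the feature block, and
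$$\mathbb E\ell_j^2\le\sigma^2\Big(\frac{\alpha}{3\sigma}\Big)^2=\frac{\alpha^2}9,\qquad \mathbb E\|q_0\|^2\le\sigma^2(k+K')+B^2\le\frac{M\alpha^2}8 .$$
Summing (8) gives
$$\mathbb E\|q_m\|^2\le\frac M4,\qquad \frac1M\sum_{m<M}\mathbb E(q_m^\top\Phi_j)^2\le\frac{\alpha^2}4+\frac{\alpha^2}9 .$$
Since $z_m^\top\Phi_j=q_m^\top\Phi_j-\ell_j$,
$$\mathbb E\|Z\|_\mu^2=\frac1M\sum_{m<M}\mathbb E(z_m^\top\Phi_j)^2\le\frac{\alpha^2}2+\frac{4\alpha^2}9\le\alpha^2 . \tag{9}$$

**Difference of the output layers.** Write $y_j-\theta^\top\varphi(x_j)=\beta_j+\eta_j$, where $\beta_j$ is the conditional mean given $x_j$. By hypothesis, $\mathbb E\beta_j^2\le2/b$. Given the inputs and the past, the $\eta_j$ are independent and centered. Their variance is at most $9/4$, because $y_j\in[0,3]$.

Define $\Delta_0=0$ and
$$\Delta_{m+1}=\Delta_m-\tfrac12\operatorname{avg}_j(\Delta_m^\top\Phi_j-\beta_j-\eta_j)\Phi_j .$$
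Apply (8) with $\ell_j=\beta_j$, and add the variance of the centered term. This gives
$$\mathbb E\|\Delta_{m+1}\|^2\le\mathbb E\|\Delta_m\|^2+\frac1b+\frac9{8b}.$$
Hence $\mathbb E\|\Delta_m\|^2\le4M/b\le\kappa^2$ for all $m\le M$.

If the roundings agree before step $m$, then the real run has hidden weights $\bar W_m$. By linearity of (1), its output layer is $\theta+z_m+\Delta_m$.

**Difference of the hidden gradients.** On that event, since $D_j^\top\theta=D_j^\top u''=0$, the two hidden gradients differ by
$$\operatorname{avg}_j(\Delta_m^\top\Phi_j-\beta_j-\eta_j)\,D_j^\top(q_m+\Delta_m)+\operatorname{avg}_j(z_m^\top\Phi_j)\,D_j^\top\Delta_m .$$
We bound this expression on the whole probability space. For the first term, use Cauchy–Schwarz, together with conditional independence for the $\eta_j$. Its expected norm is at most
$$G\Big(\sqrt2\kappa+\sqrt{2/b}+\frac3{2\sqrt b}\Big)\Big(\frac{\sqrt M}2+\kappa\Big)\le6G\kappa\sqrt M .$$
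By Cauchy–Schwarz and (9), the expected norms of the second term sum over $m<M$ to at most $GM\alpha\kappa$. Assumption 2 and a union bound now give
$$\Pr(\text{some rounding disagrees})\le7\Lambda GM^{3/2}\kappa .$$

If no rounding disagrees, then $\|Q-\theta^\top\varphi-Z\|_\infty\le\sqrt2\,\|\Delta_{m^\star}\|$. Therefore
$$\mathbb E\min\{2,\|Q-\theta^\top\varphi-Z\|_\infty\}\le14\Lambda GM^{3/2}\kappa+\sqrt2\kappa\le\frac{14\delta}H .\qquad∎$$

## D Proofs of the Lemmas in Appendix B

### D.1 Proof of Lemma 2

Fix $s$. Let $x=x_h^\star(s)$ and $U=(Z_h+P_h\Gamma_{h+1})(x)$. Since $V_{h+1}+c_{h+1}\ge V_{h+1}^\star+\Gamma_{h+1}-\lambda_{h+1}$,
$$Q_h(x)=\mathcal T_h(V_{h+1}+c_{h+1})(x)+f_h(x)+Z_h(x)+\vartheta_h(x)\ge V_h^\star(s)+U-\lambda_h-|f_h(x)| .$$
Clipping is monotone and 1-Lipschitz, and $\max_aQ_h(s,a)\ge Q_h(x)$. Thus
$$V_h(s)\ge[V_h^\star(s)+U]_0^2-\lambda_h-|f_h(x)| .$$
For $v\in[0,1]$ we have $[v+U]_0^2=v+[U]_{-v}^{2-v}\ge v+[U]_{-1}^1$. Taking $v=V_h^\star(s)$ gives $c_h(s)\le|f_h(x)|$.

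Every behavior policy chooses $\pi_h^\star(s)$ with probability at least $\varepsilon/A$. By (5),
$$\|c_h\|_{\mu_h}^2\le\frac A\varepsilon\|f_h\|_{\mu_h}^2\le\frac1{2b}.$$
Finally, Jensen's inequality gives $\|P_hc_{h+1}\|_{\mu_h}\le\|c_{h+1}\|_{\mu_{h+1}}$. Hence $\|\beta_h\|_{\mu_h}\le\zeta+(2b)^{-1/2}\le\sqrt{2/b}$. ∎

### D.2 Proof of Lemma 3

With zero labels, the update of $u$ in (1) is odd in $u$, and the hidden gradient is even in $u$. A zero-label run from $-z$ therefore has the same law as the negative of a zero-label run from $z$.

Let $\mathbb P$ be the law of the process in Appendix A.2. Let $\tilde{\mathbb P}$ be the law of the same process when each $u_{0,h}$ is instead drawn from $\mathcal N(\theta_h,\sigma^2I)$.

Under $\tilde{\mathbb P}$, given steps $H,\dots,h+1$, the zero-label run at step $h$ starts from $\mathcal N(0,\sigma^2I)$. Its initial hidden state, features, and input distribution are fixed by $\mathcal F_t$. The conditional law of $Z_h$ is thus symmetric and does not depend on those steps. It follows that $(Z_h)_h$ and $(-Z_h)_h$ have the same law. By its definition, $\bar\Gamma$ is an odd function of $(Z_h)_h$, so
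$$\tilde{\mathbb E}\bar\Gamma_-=\tilde{\mathbb E}\bar\Gamma_+ .$$

The log-likelihood ratio is
$$\mathcal L=\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\sum_h\frac{\theta_h^\top u_{0,h}-\|\theta_h\|^2/2}{\sigma^2}.$$
Each $\theta_h$ is determined before $u_{0,h}$ is drawn. Successive conditioning therefore gives, for $a\notin(0,1)$,
$$\mathbb Ee^{a\mathcal L}\le\exp\Big(\frac{a(a-1)HB^2}{2\sigma^2}\Big).$$
Let $l=\log(1/\delta)\ge1$. For $a=-2l$ and for $a=2l+1$, the right side equals $e^{(2l+1)/3}\le e^l$. By Markov's inequality, $\mathbb P(\mathcal L<-1)\le\delta$ and $\tilde{\mathbb P}(\mathcal L>1)\le\delta$. Since $|\bar\Gamma|\le1$,
$$\mathbb E\bar\Gamma_-\le\delta+e\,\tilde{\mathbb E}\bar\Gamma_-=\delta+e\,\tilde{\mathbb E}\bar\Gamma_+\le\delta+e\big(\delta+e\,\mathbb E\bar\Gamma_+\big)\le4\delta+8\,\mathbb E\bar\Gamma_+ .\qquad∎$$

### D.3 Proof of Lemma 4

**The visited distributions overlap.** Put $\bar\nu(x)=\max_{0\le i\le T}\nu_h^i(x)$. We show that $\sum_x\bar\nu(x)\le C$. For $h=1$ all state marginals coincide, so the sum is at most $A$.

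For $h>1$, let $\rho_i$ be the state marginal of $\nu_h^i$. Partition $\mathcal S$ into sets $\mathcal S_0,\dots,\mathcal S_{T-1}$ so that $\rho_i$ is the largest of $\rho_0,\dots,\rho_{T-1}$ on $\mathcal S_i$. For independent uniform signs $\tau_i$, define
$$V_\tau=1+\sum_{i<T}\tau_i\mathbf 1_{\mathcal S_i},$$
which takes values in $[0,2]$. Put $v_i=\mathbb E_{\nu_{h-1}^i}\varphi_{h-1}^T$, so that $\|v_i\|\le1$. Definition 1, applied to $V_\tau$ in outer loop $T$, gives
$$\sum_{i<T}\tau_i\,\mathbb E_{\nu_{h-1}^i}\mathcal T_{h-1}V_\tau\le B\Big\|\sum_{i<T}\tau_iv_i\Big\|+T\zeta .$$
Average over the signs. The left side becomes $\sum_i\rho_i(\mathcal S_i)=\sum_s\max_{i<T}\rho_i(s)$, and the right side is at most $B\sqrt T+T\zeta$. Including $\rho_T$ and the $A$ actions, and using (5),
$$\sum_x\bar\nu(x)\le A(B\sqrt T+T\zeta+1)\le C .$$

**The potential argument.** This part follows [27]. Put $S_t=\sum_{i<t}\nu_h^i=t\mu_h^t$, and ignore inputs with $\bar\nu(x)=0$.

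For each $x$, the values $\nu_h^t(x)$ over those $t$ with $S_t(x)<\bar\nu(x)$ sum to at most $2\bar\nu(x)$. These pairs $(t,x)$ contribute at most $4C$ to $\sum_t\mathbb E_{\nu_h^t}g_t$.

For the remaining pairs, $\nu_h^t/S_t\le1$, and hence $(\nu_h^t)^2/S_t\le2\bar\nu\log(S_{t+1}/S_t)$. Summed over $t$ and $x$, these terms total at most $2C\log(T+1)$. By Cauchy–Schwarz, the remaining pairs contribute at most
$$\big(2C\log(T+1)\big)^{1/2}\Big(\sum_tt\,\|g_t\|_{\mu_h^t}^2\Big)^{1/2}.$$
Divide by $T$ and use $t\le T$. ∎

## E Proofs of Corollaries 1–3

**Corollary 1.** We have $\mathcal T_hV=\varphi^\top\big(w_h+\sum_{s'}V(s')\xi_h(s')\big)$. Assumption 1 therefore holds with $B=3\sqrt d$, $\zeta=0$, $k=d$, and $n_0=0$. ∎

**Corollary 2.** Take $B=4\sqrt d$ and $k=d+1$. These determine $b$, and we set $\zeta^2=\varepsilon/(2Ab)$. For a fitted model $\hat P=\hat\varphi^\top\hat\xi$ and $V:\mathcal S\to[0,2]$, let
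$$\theta=\sqrt2\,\Big(\sum_{s'}V(s')\hat\xi(s'),\ 1\Big).$$
Then $\|\theta\|\le B$ and $|\theta^\top\varphi_h^t-\mathcal T_hV|(x)\le\|\hat P(\cdot|x)-P_h(\cdot|x)\|_1$. At step $H$, the reward coordinate alone is exact.

The standard likelihood argument bounds this error. Consider a model $P'$ with $\mathbb E_{\mu_h^t}\|P'-P_h\|_1^2>\zeta^2$. For probability vectors, $\|p-q\|_1^2\le8\big(1-\sum\sqrt{pq}\big)$. Markov's inequality, applied to the square root of the likelihood ratio, shows that $P'$ fits the sample at least as well as $P_h$ with probability at most $e^{-n_0\zeta^2/8}$. A union bound over models and steps gives Assumption 1 with
$$n_0=\big\lceil8\zeta^{-2}\log(|\mathcal M|H^2/\delta)\big\rceil .\qquad∎$$

**Corollary 3.** The block $\varphi(x)=K^{-1/2}(\mathrm{ReLU}(w_i^\top x))_{i\le K}$ is 1-Lipschitz and has norm at most $1$. Its values on an $\alpha/(3\sigma)$-net of the unit ball span a suitable subspace, so we may take $k=\lceil(9\sigma/\alpha)^d\rceil$. Then $M$, $b$, and $N$ are $(ABH/\delta)^{O(d)}$ and do not depend on $K$. Set $\zeta^2=\varepsilon/(2Ab)$.

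To choose $K$, we use integral operators as in [32]. Let $F_w(x)=\mathrm{ReLU}(w^\top x)$. On $L^2(\mu_h^t)$, define
$$\Sigma=\mathbb E_w\,F_w\otimes F_w,\qquad \hat\Sigma=\frac1K\sum_iF_{w_i}\otimes F_{w_i}.$$
The weights $w_i$ are independent of $\mu_h^t$, so $\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}^2\le1/K$.

By polar decomposition, each backup equals $\Sigma^{1/2}g$ for some $g$ with $\|g\|\le B$. Likewise, $\hat\Sigma^{1/2}g=\theta^\top\varphi$ for some $\theta$ with $\|\theta\|\le B$. Operator monotonicity of the square root gives $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|\le\|\Sigma-\hat\Sigma\|^{1/2}$. All backups are therefore approximated simultaneously to within $B\|\Sigma-\hat\Sigma\|^{1/2}$.

Take $K=\lceil H^2B^4/(\delta\zeta^4)\rceil$. By Markov's inequality, the error exceeds $\zeta$ with probability at most $\delta/H^2$ at each step. This gives Assumption 1. ∎

## F Proof of Theorem 2

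Here $Q_h(\text{stop})=0$ and $Q_h(\text{go})=u_h$. The last $H/2$ steps contain $\lfloor H/(2n)\rfloor$ disjoint blocks of $n$ consecutive steps. Independently, each block has all its initial weights negative with probability $2^{-n}\ge H^{-1/2}$. For large $H$, such a block exists with probability at least $3/4$. Condition on the initial weights and fix such a block. Say that an episode *passes* if it takes *go* at the last step of the block.

Until some episode passes, all weights in the block stay negative. The last weight receives only zero gradients. At an earlier step $h$ of the block, $u_{h+1}<0$ implies $V_{h+1}=0$, so all labels are zero. Each update then multiplies $u_h$ by a number in $[1/2,1]$. Throughout this period, every greedy policy stops in or before the block and has return $0$.

Consider an episode in this period with exploration rate $\varepsilon$, and put $p=\varepsilon/2$. It takes *go* with probability at most $1-p$ at each of the first $H/2$ steps, and with probability $p$ at each step of the block. It therefore passes with probability at most
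$$(1-p)^{H/2}p^n\le e^{-pH/2}p^n\le\Big(\frac{2n}{eH}\Big)^n\le\Big(\frac nH\Big)^n .$$
By a union bound, some episode passes with probability at most $1/4$. With probability at least $1/2$, a negative block exists and no episode passes it. ∎
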